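# Network, Popularity and Stability: Almost Every Network Has a Core Stable Group Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a popularity game, also known as a simple symmetric fractional hedonic game, the nodes of a social network form groups, and each node wants to be adjacent to as large a fraction of its group as possible. Some networks have no core stable outcome. We prove that such networks are exceptional: for every fixed $p\in(0,1)$, with probability tending to 1, the random network $G(n,p)$ has a core stable partition into cliques. Stability is exact and holds against coalitions of every size. For fixed $p$ we also show that, with probability tending to 1, every core stable partition places all but $o(n)$ players in groups of size $(2+o(1))\log_{1/p}n$ that contain cliques of asymptotically the same size. Finding a stable outcome is therefore at least as hard as finding a near-maximum clique in a random graph.

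## 1 Introduction

People who seek standing among their peers have reason to keep regrouping, since someone who is marginal in one circle may be central in another. Whether such regrouping can come to rest is a basic question of group dynamics. Liu and Wei [12] model it by a game on a social network. A player's *popularity* is the fraction of her group to which she is tied. A division into groups is *core stable* if no set of players can all gain popularity by forming a group of their own. The first open question in [12] is whether every network admits such a division.

Aziz et al. [1], who introduced the same games as simple symmetric fractional hedonic games, gave a counterexample with 40 players. They also showed that deciding existence is $\Sigma_2^p$-complete. This settles the worst case but leaves two gaps.

1. An engineered counterexample does not tell us whether the model usually predicts an outcome. Aziz et al. consider it plausible that most fractional hedonic games have one, and a heuristic in [12] finds one on about 60% of sampled networks with at most 18 nodes. However, the classes for which [1,12] prove existence, such as complete multipartite graphs and graphs of girth at least five, contain a vanishing proportion of all networks.
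2. These results do not say what stable groups look like in a typical network.

Our contributions address both gaps. (1) For every fixed $p\in(0,1)$, the network $G(n,p)$ has a core stable group structure with probability tending to 1 (Theorem 11). The case $p=1/2$ says that this holds for a $1-o(1)$ fraction of all networks on $n$ labelled nodes. (2) In the same model, with probability tending to 1, every core stable structure puts almost all players in groups of about $2\log_{1/p}n$ members (Theorem 12). (3) Consequently, an efficient algorithm for stable structures in this model would solve Karp's clique problem [11] (Corollary 13).

**Related works.** The closest probabilistic study is by Bullinger and Kraiczy [4]. They treat random additively separable games under deviations by a single player, whereas the core allows exponentially many deviations. Other works obtain existence in fractional hedonic games by weakening the core. They restrict the size or the gain of a deviation [7], or tolerate a small fraction of blocking sets [8]. Randomness alone does not guarantee stability: Chin and Michelen [5] prove that a random stable roommates instance typically has no solution.

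Our proof borrows three ideas. Repeated removal of large cliques is used by Dimitrov et al. [6] for enemy-oriented games and, in complementary form, by Bollobás [3] for colouring random graphs. Testing cliques one at a time, while recording only yes or no, follows Riordan [13], who treats cliques of fixed size in sparse random graphs. Forcing leftover nodes into a prescribed small set comes from iterative absorption [2].

**Paper organisation.** Section 2 presents the game and the random model. Section 3 gives a procedure for forming groups and a condition under which its output is stable. Section 4 analyses one run of the procedure. Section 5 combines many runs to prove existence. Section 6 describes arbitrary stable structures, and Section 7 concludes.

## 2 Popularity Games on Random Networks

**Network and games.** A *network* is a simple undirected graph $G=(V,E)$ with $n$ nodes, called *players*. For $u\in S\subseteq V$, let $\deg_S(u)$ be the number of neighbours of $u$ in $S$.

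**Definition 1.** The *popularity* of $u$ in $S$ is $\deg_S(u)/|S|$. A non-empty set $S$ *blocks* a partition $\mathcal W$ of $V$ if every $u\in S$ is strictly more popular in $S$ than in her part of $\mathcal W$. The partition is *core stable* if no set blocks it. It is a *group structure* if all its parts, called *groups*, induce connected subgraphs.

As in [12], let $s_{\mathsf{in}}(u,S)=|S|-\deg_S(u)$ count the absent ties of $u$ in $S$, including $u$ herself.

**Definition 2.** The *rank* of $u$ in $S$ is $|S|/s_{\mathsf{in}}(u,S)$. Given a partition, $\mathrm{rk}(u)$ denotes the rank of $u$ in her own part.

Popularity $x$ corresponds to rank $1/(1-x)$, and a member of a $k$-clique has rank $k$ in it. Thus $S$ blocks if and only if

$$|S|>\mathrm{rk}(u)\cdot s_{\mathsf{in}}(u,S)\quad\text{for all }u\in S. \tag{1}$$

**Example 1.** Join each node of a triangle $xyz$ to three pairwise non-adjacent nodes $u,v,w$. Removing largest cliques first gives $\{\{x,y,z,w\},\{u\},\{v\}\}$. No clique blocks this structure. The set $\{x,y,z,u,v\}$ does: the ranks of $x,y,z$ rise from $4$ to $5$, and those of $u,v$ from $1$ to $5/2$. So two low-ranked players can disrupt groups far above them.

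**Random networks and queries.** Fix $p\in(0,1)$ and put $b=1/p$. In $G=G(n,p)$ each pair is an edge independently with probability $p$. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

We examine $G$ through adaptive queries, possibly using auxiliary randomness independent of $G$. A *query* is a set of pairs. It is *positive* if all these pairs are edges and *negative* otherwise, and nothing else is revealed. The *history* $H$ consists of the auxiliary randomness and the queries and answers so far. A pair is *exposed* if it belongs to a positive query.

**Lemma 3.** *Fix a history $H$ and a set $\Pi$ of unexposed pairs.*

*(a) Condition on $H$ and on the status of all pairs outside $\Pi$. Then any increasing function of the edges in $\Pi$ has expectation at most its expectation in $G(n,p)$.*

*(b) $\Pr(\Pi\subseteq E\mid H)=p^{|\Pi|}\Pr(E\cup\Pi\text{ contains no negative query of }H\mid H)$.*

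*Proof.* Let $\mu$ be the product measure in which exposed pairs are present and all other pairs have probability $p$. Given $H$, the law of $E$ is $\mu$ conditioned on the decreasing event $\mathcal D$ that $E$ contains no negative query. This event remains decreasing when the pairs outside $\Pi$ are fixed. Harris's inequality [10] states that an increasing and a decreasing function are non-positively correlated under a product measure. This gives (a).

For (b), we have $\mu(\Pi\subseteq E,\ E\in\mathcal D)=p^{|\Pi|}\mu(E\cup\Pi\in\mathcal D)$, and $E\cup\Pi\in\mathcal D$ implies $E\in\mathcal D$. Divide by $\mu(\mathcal D)$. ∎

## 3 Forming Groups from the Largest to the Smallest

Our procedure removes cliques in decreasing order of size. It looks for pairs like $u,v$ in Example 1 and places them in groups while their ranks are still high enough. It stops at a constant group size, leaving a bounded number of players alone.

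**Parameters.** Put $\varepsilon=(\sqrt b-1)/3$, $c=400\sqrt b$ and $r=\lceil c/\varepsilon\rceil\ge2$. Choose $\eta\in(0,1)$ with $(eb/\eta)^\eta\le b^{1/64}$. Let $K\ge\max\{100,2/\eta\}$ be an integer that is sufficiently large in terms of $p$. Throughout, $k>K$, and $n$ is large in terms of all constants. Implied constants depend only on $p$, and $\mathrm{poly}(k)$ means $k^{O(1)}$. Define

$$\pi_k=p^{\binom k2},\qquad M_k=\left\lceil k^{4/k}\,\frac ke\, b^{k/2}\right\rceil,\qquad N_k=\lceil k^2/\pi_k\rceil .$$

Then $M_{k+1}/M_k\to\sqrt b$, and Stirling's formula gives

$$\binom{M_k}{k-1}\pi_k=\Theta(k^{7/2}),\qquad \binom{M_k}{k}\pi_k\sim\frac{M_k^k\pi_k}{k!}=\Theta(k^{5/2}M_k). \tag{2}$$

**The procedure.** A *run* consists of rounds $k=n,n-1,\dots,K+1$. Its input includes sets $X_k\subseteq V$ of players who must be placed by the end of round $k$. These sets are part of the auxiliary randomness and will be chosen in Section 5.

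The *pool* is the set of players not yet in a group. Let $A_k$ be the pool at the start of round $k$, so $A_n=V$. Let $R=A_K$ be the final pool.

> **Algorithm 1: round $k$.**
>
> 1. For each $s\in\{2k-1,2k\}$ with $s\le n$, each pair $\{u,v\}\subseteq A_k$ and each $(s-2)$-set $I\subseteq A_{s-1}\setminus A_k$, query the set of all pairs in $I\cup\{u,v\}$ other than $uv$. If the answer is positive, call $I\cup\{u,v\}$ a *threat* with *ends* $u,v$. Abort as soon as this round has found more than $k^{18}$ threats. Afterwards, abort if $|X_k\cap A_k|>cM_k/k$. The ends and the members of $X_k\cap A_k$ are called *due*.
> 2. While the pool has more than $\varepsilon M_k/k$ due players that are not ends, search among the sets formed by $r$ of them and $k-r$ members of $Z$.
> 3. While the pool has a due player $u$, search among the sets formed by $u$ and $k-1$ members of $Z$.
> 4. While the pool has at least $M_k$ players, search among the $k$-subsets of $Z$.
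> 5. Open the whole pool as a window. Test its $k$-subsets in turn, skipping those no longer in the pool. Each clique found becomes a group and leaves the pool.

To *test* a set is to query the set of all its pairs. A *search* tests previously untested members of the given family until it finds a clique, which becomes a group and leaves the pool. The run aborts if a search receives $N_k$ negative answers.

Tests take place inside sets called *windows*, and $Z$ denotes the non-due members of the current window that are still in the pool. Before each search, if the round has no window yet or $|Z|<M_k$, we open a new one. It consists of all due players in the pool and $\lceil(1+1/k)M_k\rceil$ non-due ones, or all of the latter if there are fewer. If still $|Z|<M_k$, the run aborts. All unspecified choices follow a fixed order.

**Definition 4.** A *$k$-configuration of order $a$* is a set $S\subseteq A_{s-1}$ of size $s\in\{2k-1,2k\}$ such that $|S\cap A_k|=a$, every non-edge of $S$ lies inside $A_k$, and $S$ has at most $\eta s^2$ non-edges.

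The $k$-configurations of order 2 are exactly the threats of round $k$.

A run that has not aborted finishes with an *audit*, which looks for $k$-configurations of order at least 3, for $k=n,\dots,K+1$ in this order. For each candidate $S$ and each choice of at most $\eta s^2$ pairs in $S\cap A_k$, it queries the set of remaining pairs of $S$. It stops at its first positive answer. The run is *sound* if it does not abort and the audit finds nothing.

Until Section 5, histories refer to a single run.

**Lemma 5.** *The following hold in every round $k$ that is reached.*

*(a) $|A_k|<M_{k+1}$. There are $O(M_k/k)$ searches and $O(k)$ windows, and each window has at most $(1+(c+2)/k)M_k$ members.*

*(b) No exposed pair lies inside the pool. A pool member belongs to an exposed pair only if she is an end found in the current round.*

*(c) Each search starts with at least $N_k$ untested sets in its family.*

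*Proof.* (a) The bound on $|A_k|$ follows from Step 4 of the previous round, or from $n<M_{n+1}$. Each successful search removes $k$ players. A window with its full quota of non-due players loses more than $M_k/k$ of them before it is replaced in Steps 2–4. Any other window is followed by at most one more. Finally, at most $cM_k/k+2k^{18}$ players are due.

(b) An exposed pair lies in a group or in a threat. Groups leave the pool. A threat meets the pool only in its ends, its query omits the pair of ends, and the ends leave the pool in the same round.

(c) In Step 3 no member of the family has been tested before, since earlier tests of the round contain either $r\ge2$ due players or a different due player. By (2) the family has at least $N_k$ members. In Steps 2 and 4 the family has $\Omega\big(\binom{M_k}k\big)=\Omega(k^{5/2}M_k/\pi_k)$ members, because $r$ is constant and

$$\binom{\lceil \varepsilon M_k/k\rceil}{r}\binom{M_k}{k-r}=\Omega\left(\binom{M_k}{k}\right).$$

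By (a), all searches of the round together make only $O(kM_k/\pi_k)$ tests. ∎

Put $K_1=\lceil 2M_{K+1}/\eta\rceil$, and note that $K_1\ge 2K+2$. The next lemma reduces stability to the absence of a bounded number of edges.

**Lemma 6.** *Suppose a run is sound and no member of $R$ has a neighbour in $A_{K_1}$. Then its groups, together with the singletons of $R$, form a core stable group structure.*

*Proof.* For $K\le j\le n$, the players of rank at most $j$ are exactly those in $A_j$. Suppose $S$ blocks, and let $s=|S|$. By (1), all members of $S$ have rank below $s$.

If $S$ meets $R$, then $s>K_1$. Otherwise we would have $S\subseteq A_{K_1}$, and a member of $S\cap R$ would have popularity 0 in $S$. If $S$ misses $R$, all its members have rank above $K$. In both cases $s>K$ and $S\subseteq A_{s-1}$. By Step 5 of round $s$, the set $S$ is not a clique.

Put $k=\lceil s/2\rceil$. By (1),

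$$\mathrm{rk}(u)<s/2\le k\quad\text{whenever }u\in S\text{ has a non-neighbour in }S\setminus\{u\}. \tag{3}$$

We have $k>K$, by (3) if $S$ misses $R$ and by $s>K_1$ otherwise. So (3) shows that every non-edge of $S$ lies inside $A_k$.

By (1), each member of $S\setminus R$ has fewer than $s/K\le\eta s/2$ non-neighbours in $S$. If $S$ meets $R$, then $|R|<M_{K+1}\le\eta s/2$. Thus $S$ has at most $\eta s^2$ non-edges, and it is a $k$-configuration of order at least 2.

As the run is sound, the order is exactly 2. So $S$ is a threat whose ends are non-adjacent. These ends were due in round $k$ and therefore have rank $k$, contradicting (3). ∎

## 4 The Analysis of a Single Run

Negative answers bias the pool against containing cliques. We control this bias by bounding the number of cliques in each window. We will use the following inequality for integers $d,f\ge1$ with $d+f=k-3$:

$$\binom kd^2b^{-df/2}\le b^{-(k-4)/4}. \tag{4}$$

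Indeed, $\max\{d,f\}\ge(k-3)/2$ gives $\binom kd\le k^{4\min\{d,f\}}\le b^{df/8}$, and $df\ge k-4$.

**Definition 7.** A window $Y$ of round $k$ is *typical* if

- (T1) for each $0\le d\le k$, it contains at most $k^9\binom kd b^{d(k-d+1)/2}$ cliques of size $d$, and
- (T2) each of its members lies in at most $b^{7k/8}$ cliques of size $k-1$ inside $Y$.

Let $\mathcal B$ be the event that some window opened during the run is not typical.

**Lemma 8.** $\Pr(\mathcal B)=O(K^{-2})$.

*Proof.* When a window $Y$ is opened in round $k$, it contains no exposed pair. Being atypical is an increasing property. By Lemmas 3(a) and 5(a), it suffices to show that a fixed set $Y$ of the permitted size is atypical in $G(n,p)$ with probability $O(k^{-4})$.

For $1\le d\le k$ we have

$$\binom{|Y|}d\le\left(\frac{e|Y|}d\right)^d\le O(k^4)\left(\frac kd\right)^db^{dk/2}\le O(k^4)\binom kd b^{dk/2}.$$

Multiply by $p^{\binom d2}$, apply Markov's inequality and sum over $d$. This shows that (T1) fails with probability $O(k^{-4})$.

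Let $\nu$ count the $(k-1)$-cliques in $Y$ through a given node. For $1\le a\le k-1$ and $d=k-1-a$, put

$$t_a=\binom kd\binom{|Y|}dp^{\binom{k-1}2-\binom a2}\le O(k^4)\binom kd^2b^{-d(a-2)/2}.$$

Then $\mathbb E\nu\le t_1$. Classifying pairs of cliques by the size $a$ of their intersection gives $\mathbb E\nu^2\le t_1\sum_at_a$. Here $t_1\le\mathrm{poly}(k)b^{k/2}$, $t_2\le\mathrm{poly}(k)$ and $t_{k-1}=1$, while the other terms are $O(k^4)$ by (4). Hence $\Pr(\nu>b^{7k/8})\le\mathrm{poly}(k)b^{-3k/4}$. A union bound over the $\mathrm{poly}(k)b^{k/2}$ members of $Y$ handles (T2). ∎

The next lemma is the key estimate. It applies even when the pool has shrunk to a size independent of $n$.

**Lemma 9.** *Suppose that after history $H$ a search in round $k$ is about to test $Q$, and that $\Pr(\mathcal B\mid H)\le1/4$. Then $\Pr(Q\text{ is a clique}\mid H)\ge\pi_k/2$.*

*Proof.* No pair of $Q$ is exposed. By Lemma 3(b), it suffices to show that adding all pairs of $Q$ to $E$ completes a negative query with conditional probability at most $1/2$.

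Such a query must share a pair with $Q$. Queries from Step 1 have no pair inside the pool. So the query is the test of a $j$-set $Q'\ne Q$ in a window $Y$ of some round $j\ge k$. Put $J=Q\cap Q'$, $a=|J|$ and $d=j-a$. Then $a\ge2$ and $d\ge1$.

Fix $Y$ and $J$. Since $Q$ contains at most one end, Lemma 5(b) lets us choose $u\in J$ so that no exposed pair meets $J\setminus\{u\}$. Call a $d$-set $I\subseteq Y\setminus Q$ a *candidate* if $I\cup\{u\}$ is a clique of $G$. If $Q'$ is completed, then $Q'\setminus Q$ is a candidate that is fully joined to $J\setminus\{u\}$.

Condition further on all pairs not meeting $J\setminus\{u\}$. This determines the candidates. By Lemma 3(a), each is fully joined to $J\setminus\{u\}$ with probability at most $p^{(a-1)d}$. If $Y$ is typical, the number of candidates is at most

- $b^{7j/8}$ when $a=2$, by (T2);
- $j^{11}b^{3(j-2)/2}$ when $a=3$, by (T1) applied to $I\cup\{u\}$;
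- $j^9\binom jd b^{d(a+1)/2}$ when $a\ge4$, by (T1) applied to $I$.

There are at most $\binom ja=\binom jd$ choices of $J$ of size $a$. Hence, given $H$, the probability that $Y$ is typical and a negative test in $Y$ is completed is at most

$$j^2b^{2-j/8}+j^{14}b^{3-j/2}+\sum_{a=4}^{j-1}j^9\binom{j}{j-a}^2b^{-(j-a)(a-3)/2}.$$

By (4) this is at most $\mathrm{poly}(j)b^{-j/8}$. Summing over the $O(j)$ windows of each round $j>K$ gives at most $1/4$, as $K$ is large. Adding $\Pr(\mathcal B\mid H)$ completes the proof. ∎

**Lemma 10.** *Let $L$ be a constant and suppose $X_k=\varnothing$ for all $k>L$. Let $\beta$ be the probability that the run aborts because $|X_k\cap A_k|>cM_k/k$ in some round. Then the run is sound with probability at least $1-\beta-O(K^{-2})-o(1)$ as $n\to\infty$.*

*Proof.* We bound the other causes of failure in turn.

*Searches.* The values $\Pr(\mathcal B\mid H)$ along the run form a non-negative martingale. By Doob's maximal inequality, they ever exceed $1/4$ with probability at most $4\Pr(\mathcal B)=O(K^{-2})$. By Lemma 9, the probability that a given search in round $k$ fails before this happens is at most $(1-\pi_k/2)^{N_k}\le e^{-k^2/2}$. By Lemma 5(a), the sum over all searches is $O(K^{-2})$.

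*Threats and the audit.* Fix $k$ and $s\in\{2k-1,2k\}$ with $s\le n$. At the start of round $k$, no exposed pair meets $A_k$. Condition on the history at that time and on all pairs not meeting $A_k$.

The set $A_{s-1}$ lies in the last window of round $s$. So outside $\mathcal B$, the number of $(s-a)$-cliques in $A_{s-1}\setminus A_k$ is at most $s^{9+a}b^{(s-a)(a+1)/2}$ for each $a$. These numbers are determined by the conditioning, and we may suppose that they obey the bounds. Also $|A_k|<M_{k+1}\le s^2b^{s/4}$.

Let $\theta_a$ be the probability that $G(a,p)$ has at most $\eta s^2$ non-edges. By Lemma 3(a), the expected number of $k$-configurations of size $s$ and order $a$ is at most

$$s^{9+a}b^{(s-a)(a+1)/2}\,(s^2b^{s/4})^a\,p^{a(s-a)}\,\theta_a=s^{9+3a}\,b^{\binom a2-s(a-2)/4}\,\theta_a. \tag{5}$$

- For $a=2$, (5) is at most $bs^{15}$. So round $k$ has more than $k^{18}$ threats with probability $O(k^{-3})$.
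- For $3\le a\le s/8$, the exponent of $b$ is at most $as/16-as/12$. So (5) is at most $s^{9+3a}b^{-as/48}$.
- For $a>s/8$, a union bound over the set of non-edges gives $\theta_a\le(eb/\eta)^{\eta s^2}p^{\binom a2}\le b^{s^2/64-\binom a2}$. So (5) is at most $s^{9+3s}b^{s/2-s^2/64}$.

The last two bounds sum to $O(k^{-3})$ over $a$. Summing over $s$ and $k$, and adding $\Pr(\mathcal B)$ once, gives $O(K^{-2})$.

*Shortage of players.* It remains to treat an abort caused by $|Z|<M_k$. We first show that Step 5 removes few players. Write $M=M_k$ and $q=\lceil Mk^{-3/2}\rceil$. The pool at the start of Step 5 has fewer than $M$ members and no exposed pair. By Lemma 3(a) and (2), it contains $q$ disjoint $k$-cliques with probability at most

$$\frac{M(M-1)\cdots(M-qk+1)}{k!^q\,q!}\,\pi_k^q\le\left(\frac{eM^k\pi_k}{k!\,q}\,e^{-k(qk-1)/(2M)}\right)^q\le\left(O(k^4)e^{-\sqrt k/3}\right)^q\le2^{-q}.$$

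So with probability $1-O(K^{-2})$, Step 5 removes $O(M_k/\sqrt k)$ players in every round $k$.

Let $h$ be the largest integer with $M_h\le n$. Then $h>L$ and $n\le(p+o(1))M_{h+3}$. By (2), the expected number of $(h+3)$-cliques in $G$ is at most $(p+o(1))^{h}\,\mathrm{poly}(h)\,b^{h/2}=o(1)$.

Suppose that there is no such clique and that the bound on Step 5 holds. Then nobody is due in rounds $k\ge h$, so these rounds have no shortage. Rounds above $h+2$ remove nobody, and rounds $h+2$ and $h+1$ remove players only in Step 5. Step 4 of a round $k$ never takes the pool from at least $M_k$ to below $M_k-k$. Thus

$$|A_k|\ge(1-O(k^{-1/2}))M_{k+1} \tag{6}$$

holds for $k=h-1$.

Suppose (6) holds for some $k<h$. Step 2 removes at most $cM_k/r\le\varepsilon M_k$ players, Step 3 removes at most $\varepsilon M_k+2k^{19}$, and $O(M_k/k)$ players are due. Since $M_{k+1}/M_k\to1+3\varepsilon$, at least $M_k$ non-due players remain throughout these steps. So no shortage occurs, and Step 4 ends with at least $M_k-k$ players. The bound on Step 5 now gives (6) for $k-1$, with no accumulation in the implied constant. By induction no round has a shortage. ∎

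## 5 Core Stability in Almost Every Network

Given a sound run, the remaining condition of Lemma 6 holds with probability bounded away from zero, but our bound is very small. We therefore make many runs on the same network. The sets $X_k$ steer each run to a final pool in which no other run exposes a pair.

**Theorem 11 (Existence).** *For every fixed $p\in(0,1)$, whp $G(n,p)$ has a core stable group structure in which every group is a clique (possibly a single node).*

*Proof.* Fix a large $K$. Put

$$\delta=(1-p)^{M_{K_1+1}^2},\qquad T=\lceil 2K/\delta\rceil .$$

Choose an integer $\ell>\max\{K_1,T\}$ and put $L=\ell^4$. None of these numbers depends on $n$.

*The runs.* For $1\le i\le T$ and $\ell\le k<L$, let $X^i_k$ contain each player with probability $100/k$. All these choices are independent of each other and of $G$. Define

$$W_i=V\setminus\bigcup_{\ell^2\le k<L}X_k^i,\qquad U_i=V\setminus\bigcup_{\ell\le k<\ell^2}X^i_k,\qquad X^i_L=\bigcup_{j\ne i}W_j,$$

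and let all other $X_k^i$ be empty. A given player lies in $W_i$ with probability at most $\ell^{-200}$, and in $U_i$ with probability at most $\ell^{-100}$.

Run $i$ is the procedure of Section 3 on $G$ with the sets $X^i_k$. It ignores the answers received by other runs. All runs coincide in rounds above $L$, so they share the pool $A_L$ if they reach round $L$.

Let $D_j$ be the set of players in the threats that run $j$ finds in rounds $k\le L$, together with those in the configuration found by its audit, if this is a $k$-configuration with $k\le L$. By the abort rule in Step 1, $|D_j|\le4L^{20}=4\ell^{80}$.

Consider the following events.

- (E1) If round $L$ is reached, then $|X_L^i\cap A_L|\le\varepsilon M_L/L$ for all $i$.
- (E2) $D_j\cap U_i=\varnothing$ for all $i\ne j$.
- (E3) At least $T/2$ runs are sound.

The set $A_L$ depends only on $G$ and has fewer than $M_{L+1}$ members. By Markov's inequality, (E1) fails with probability $O(T^2L\ell^{-200})$. Run $j$ is independent of $U_i$ for $i\ne j$, so (E2) fails with probability at most $4T^2\ell^{-20}$. Both bounds are $O(K^{-2})$.

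For $\ell\le k<L$, the pool $A_k$ of run $i$ is independent of $X^i_k$. Given this pool, $|X_k^i\cap A_k|$ is binomial with mean at most $100M_{k+1}/k\le cM_k/(2k)$. By Chebyshev's inequality it exceeds $cM_k/k$ with probability $O(k/M_k)$. Together with the bound for (E1), this gives $\beta=O(K^{-2})$ in Lemma 10. Markov's inequality, applied to the number of unsound runs, shows that (E3) fails with probability $O(K^{-2})+o(1)$.

*The final pools.* Let $H$ be the joint history of all $T$ runs, including their audits. It determines (E1)–(E3). Fix an $H$ for which all three hold.

For a sound run $i$, let $P_i$ be its pool $A_{K_1}$ and let $R_i\subseteq P_i$ be its final pool. Let $\Pi_i$ be the set of pairs inside $P_i$ that meet $R_i$. Then $|\Pi_i|\le M_{K_1+1}^2$. Due players leave the pool in their round and $\ell>K_1$, so

$$P_i\subseteq (A_L\cap W_i\cap U_i)\setminus\bigcup_{j\ne i}W_j .$$

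In particular, the sets $\Pi_i$ are pairwise disjoint.

We claim that no pair of $\Pi_i$ is exposed in $H$. Run $i$ exposes no pair meeting $R_i$. Consider another run $j$, sound or not.

- Its rounds above $L$, and any audit queries it makes for $k>L$, also occur in run $i$.
- Its other threats and audit findings lie in $D_j$, which misses $P_i$ by (E2).
- Its other groups are formed in rounds $k\le L$. Since $P_i\subseteq X^j_L\cap A_L$, all members of $P_i$ are due in round $L$. By (E1), Step 2 of that round does nothing. Each group from Step 3 has just one due player, and later groups contain no member of $P_i$. So none of these groups contains two members of $P_i$.

This proves the claim.

In $G(n,p)$, the events that $\Pi_i$ contains no edge would be independent, each with probability at least $\delta$. The event that all of them fail is increasing. By Lemma 3(a),

$$\Pr(\text{every sound run }i\text{ has an edge in }\Pi_i\mid H)\le(1-\delta)^{T/2}\le e^{-K}.$$

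If some $\Pi_i$ contains no edge, Lemma 6 gives a core stable structure of cliques. Such a structure therefore exists with probability at least $1-O(K^{-2})-o(1)$. Since $K$ can be arbitrarily large, the theorem follows. ∎

## 6 The Size of Stable Groups and the Cost of Finding Them

We next show that near-maximum cliques appear in every stable outcome. We use the greedy form of the Caro–Wei bound [9]. In a set $C$, repeatedly choose a remaining node with the fewest remaining non-neighbours, then delete it and those non-neighbours. The chosen nodes form a clique of size at least $\sum_{u\in C}1/s_{\mathsf{in}}(u,C)$. This sum is exactly the average rank in $C$.

**Theorem 12 (Structure).** *Fix $p,\xi\in(0,1)$ and put $w=2\log_b n$. Whp, in every core stable partition of $G(n,p)$, all but at most $\xi n$ players belong to parts that have at most $(1+\xi)w$ members and in which the greedy rule finds a clique of size at least $(1-\xi)w$.*

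*Proof.* Let $0<\gamma\le1/4$ be small in terms of $\xi$. Put $k=\lceil(1-\gamma)w\rceil$ and $t=\lceil(1+\gamma)w\rceil$, so $t\le2k$. Whp the following hold.

- Every set of at least $\gamma n$ nodes contains a $k$-clique. This is due to Bollobás [3].
- Every $t$-set has more than $4t$ non-edges. Indeed, the expected number of exceptions is at most $(nt^8b^{4-(t-1)/2})^t=o(1)$.

Take a core stable partition, and call a player *low* if her rank is below $k$. A $k$-clique of low players would block, so fewer than $\gamma n$ players are low. Hence the parts in which more than a $\sqrt\gamma$ fraction are low contain at most $\sqrt\gamma\,n$ players in total.

Let $C$ be any other part. Its average rank is at least $(1-\sqrt\gamma)k\ge(1-\xi)w$, which gives the clique.

Let $C'$ be the set of members of $C$ that are not low. Each of them has fewer than $|C|/k\le2|C'|/k$ non-neighbours in $C$. If $|C'|\ge t$, then at most a $4/k$ fraction of the pairs in $C'$ are non-edges. By averaging, some $t$-subset of $C'$ has at most $2t^2/k\le4t$ non-edges, a contradiction. Thus $|C|\le t/(1-\sqrt\gamma)\le(1+\xi)w$. ∎

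**Corollary 13.** *Fix $p,\xi\in(0,1)$. If a polynomial-time algorithm outputs a core stable partition of $G(n,p)$ with probability $\alpha(n)$, then a polynomial-time algorithm finds a clique of size at least $2(1-\xi)\log_b n$ with probability at least $\alpha(n)-o(1)$.*

*Proof.* Apply the greedy rule to every part and return the largest clique found. ∎

To our knowledge, no polynomial-time algorithm is known even for cliques of size $(1+\xi)\log_2n$ in $G(n,1/2)$, a problem posed by Karp [11].

**Remark.** The average payoff heuristic $\mathsf{AP}$ of [12] takes a closed neighbourhood as its first group. For fixed $p$, whp every such set has $(p+o(1))n$ members. By Theorem 12, the output of $\mathsf{AP}$ is whp not core stable. Its success on small random networks therefore does not persist as $n$ grows.

## 7 Conclusion and future work

At every fixed density, popularity games on random networks have a core stable outcome with high probability, although the worst case has none. In any such outcome, almost all players belong to groups whose size is asymptotically that of a largest clique.

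Our proof uses the fact that $p$ is constant when it bounds the final pools, so it does not cover densities tending to 0 or 1. Does existence hold whp at every density $p(n)$? The proof also gives only a very slow rate of convergence. How rare are networks with an empty core? Finally, it would be interesting to know whether Theorem 11 extends to networks with community structure, and to payoffs based on other centrality indices.
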